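# ON THE RATE OF CONVERGENCE FOR RANDOM SUMS AND SEQUENTIAL DENSITY ESTIMATORS WHEN THE LIMIT OF THE INDEX IS ARBITRARILY DEPENDENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized sums of independent random variables are considered at the random index $[nT]$, where $T\ge1$ may depend on the summands in any way. The variances are assumed to grow regularly and the Lyapunov ratio to decrease polynomially. It is known that the uniform distance $\Delta_n$ to the normal law admits no general rate. It is shown that nevertheless $\sum\Delta_n^2/n<\infty$ whenever $E(\log\log(T+e))^{1/2}<\infty$. For each non-degenerate law of $T$ with this property, a decreasing sequence $\delta_n$ is an eventual lower bound for $\Delta_n$, under some form of dependence, if and only if $\sum\delta_n^2/n<\infty$. For every non-degenerate law of $T$, we find the worst-case order of the $m$-th largest error among dyadic blocks, and a necessary and sufficient condition for $\sum\Delta_n^q/n$ to converge under all forms of dependence. The same results hold for the Wolverton–Wagner estimator at a point where a smooth density is positive, with bandwidths $n^{-\lambda}$, $1/5<\lambda<1$.

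*Key words and phrases.* Random central limit theorem, integral test, relative entropy, Hausdorff metric, recursive density estimator.

## 1. Introduction

Let $Z_n$ be a normalized sum of independent random variables, or a normalized recursive density estimator. Let $T_n$ be random indices such that $T_n/n$ converges in probability to a positive random variable $T$. We ask how fast $Z_{T_n}$ approaches normality when the law of $T$ is given but nothing is known about its dependence on the observations.

For identically distributed summands, the convergence itself was proved by Rényi [20] for discrete $T$, and by Mogyoródi [17] and Blum, Hanson and Rosenblatt [3] in general. For constant $T$, Landers and Rogge [14] found the exact order of approximation. For kernel estimators, asymptotic normality was obtained by Carroll [5], and rates by Isogai [13] and Basu and Sahoo [2].

For non-constant $T$, Landers and Rogge [15] showed by a counterexample that there is no general order of approximation, even when $T_n=nT$. In [16] they recovered rates by assuming that the Hausdorff distance

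$$\rho(\sigma(T),\mathcal F_n)=\sup_{A\in\sigma(T)}\ \inf_{B\in\mathcal F_n}P(A\triangle B)$$

decreases polynomially, where $\mathcal F_n$ is generated by the first $n$ summands. Fotopoulos [8] carried this approach over to non-identically distributed summands and to the Wolverton–Wagner estimator [22]. Later bounds also restrict the dependence. Examples are [7], for an independent index, and [10], for the related problem of a change of measure. To our knowledge, nothing beyond convergence to zero has been proved without such a restriction.

We show that a definite order survives when the restriction is dropped. The error can be large at prescribed sample sizes, but not at many scales. For bounded $T$, for instance, the error at the index $[nT]$ is $o((\log n)^{-1/2})$ along a set of integers of logarithmic density one. On the other hand, there is a $T$ with values in $\{1,2\}$ for which it exceeds $(\log n)^{-1/2}(\log\log n)^{-1}$ for all large $n$. An integral test separates the two cases, and we determine exactly which laws of $T$ guarantee the corresponding square summability.

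Several ideas are borrowed. Series as measures of the rate in the central limit theorem are classical; see Heyde [12]. The near orthogonality of distant scales underlies Rényi's theory of mixing [19]. We use it in an entropy form, obtained from the checkerboard estimate of Guerra, Rosen and Simon [9] by the duality described in [4]. Bounding selection effects by information is due to Russo and Zou [21], and chaining such bounds to Asadi, Abbe and Verdú [1]. Theorem 2 below resembles the theorem of de Leeuw, Kahane and Katznelson [6] on Fourier coefficients of continuous functions, although its proof is different.

Throughout, $U_1,U_2,\dots$ are independent with mean zero and finite third moments. We write

$$\sigma_j^2=EU_j^2,\quad s_n^2=\sum_{j\le n}\sigma_j^2,\quad S_n=\sum_{j\le n}U_j,\quad L_n=s_n^{-3}\sum_{j\le n}E|U_j|^3,$$

and $Z_n=S_n/s_n$, with $Z_n=0$ if $s_n=0$. The letter $G$ denotes a standard normal variable and $\Phi$ its distribution function. For a random variable $\xi$, put

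$$\operatorname{dist}(\xi)=\sup_x|P(\xi\le x)-\Phi(x)|.$$

A *random index* is any positive integer-valued random variable $N$. We put $\Delta(N)=\operatorname{dist}(Z_N)$ and $\Delta_n=\Delta([nT])$, where $[x]$ is the integer part of $x$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the laws of the summands.

Section 2 states the results for sums, and Section 3 proves them. Section 4 treats the density estimator. The auxiliary lemmas are collected in Section 5.

## 2. The Order of Approximation for an Arbitrary Limit $T$

The conditions on the summands are:

**A1:** $0<\liminf n\sigma_n^2/s_n^2\le\limsup n\sigma_n^2/s_n^2<\infty$.

**A2:** $L_n=O(n^{-\gamma})$ for some $\gamma>0$.

Both hold for non-degenerate identically distributed summands.

Let $T\ge1$ have law $\mu$. A *coupling* is a joint distribution of the sequence $(U_j)$ and $T$ with the given marginals. Put

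$$J=[\log_2T],\qquad p_j=P(J=j).$$

Arrange the positive $p_j$ in decreasing order, breaking ties by the index, and let $r(j)$ be the rank of $p_j$. Define

$$H=1+\log r(J),\qquad \phi(m)=E\min\{1,(H/m)^{1/2}\}.\tag{2.1}$$

The law of $H$ depends only on $\mu$. For integers $m\ge1$ we have $\phi(m)\ge m^{-1/2}$, and $\phi(m)\to0$. Since $r(J)$ is stochastically no larger than $J+1$,

$$E(\log\log(T+e))^{1/2}<\infty\quad\Longrightarrow\quad EH^{1/2}<\infty .$$

The two conditions are equivalent if $p_j$ is eventually non-increasing.

The *$k$-th block*, $k\ge0$, is the set of integers $2^k\le n<2^{k+1}$. Let $D_k$ be the maximum of $\Delta_n$ over this block. For a non-negative sequence $(d_k)$, its $m$-th largest term is

$$d_m^*=\sup_{|\mathcal K|=m}\ \min_{k\in\mathcal K}d_k .$$

**Theorem 1.** *Assume A1 and A2. For every random variable $T\ge1$ there are numbers $d_k\ge D_k$ such that*

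$$\Big(\sum_{k\ge0}d_k^2\Big)^{1/2}\le C\,EH^{1/2},\qquad d_m^*\le C\phi(m)\quad(m\ge1),\tag{2.2}$$

*and such that, for every $n$ in the $k$-th block, every random index $N$ and every $\epsilon>0$,*

$$\Delta(N)\le d_k+C\epsilon^{1/2}+2P\big(|N/(nT)-1|>\epsilon\big).\tag{2.3}$$

**Corollary 1.** *Assume A1, A2 and $EH^{1/2}<\infty$. Suppose that the random indices $T_n$ satisfy*

$$P\big(|T_n/(nT)-1|>\epsilon_n\big)=O(\epsilon_n^{1/2}),\qquad \epsilon_n>0,\qquad\sum\epsilon_n/n<\infty .$$

*Then $\sum\Delta(T_n)^2/n<\infty$, and $\Delta(T_n)=o((\log n)^{-1/2})$ along a set of logarithmic density one.*

The next theorem shows that every square summable sequence is exceeded under some coupling.

**Theorem 2.** *Assume A1 and A2. Let $\mu$ be a non-degenerate law on $[1,\infty)$, and let $a_k\ge0$ satisfy $\sum a_k^2<\infty$. Then there is a coupling such that, for all large $k$, we have $\Delta_n\ge a_k$ for every $n$ in the $k$-th block.*

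**Corollary 2.** *Assume A1 and A2. Let $\mu$ be non-degenerate with $EH^{1/2}<\infty$, and let $\delta_n>0$ be non-increasing. There is a coupling with $\Delta_n\ge\delta_n$ for all large $n$ if and only if*

$$\sum\delta_n^2/n<\infty .$$

The dependence of Theorem 1 on the law of $T$ is also exact.

**Theorem 3.** *Assume A1 and A2, and let $\mu$ be a non-degenerate law on $[1,\infty)$.*

*(a) There is $c_\mu>0$ such that, with the supremum taken over all couplings,*

$$c_\mu\,\phi(m)\le\sup D_m^*\le C\phi(m)\qquad(m\ge1).$$

*(b) Let $q>0$. The series $\sum\Delta_n^q/n$ converges for every coupling if and only if either*

$$q=2\ \text{ and }\ EH^{1/2}<\infty,\qquad\text{or}\qquad q>2\ \text{ and }\ \int_0^\infty P(H>u)^q\,du<\infty .$$

We make four remarks.

(i) Given any $\delta_n\to0$, apply Theorem 2 along a sparse sequence of blocks. This gives $\Delta_n\ge\delta_n$ infinitely often. Thus the phenomenon found in [15] occurs for every non-degenerate law of $T$.

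(ii) Suppose that $p_j$ is a constant multiple of $j^{-1}(\log j)^{-1-a}$ for large $j$, where $a>0$. Then $P(H>u)\asymp u^{-a}$. The order in Theorem 3(a) is $m^{-a}$, $m^{-1/2}\log m$ or $m^{-1/2}$, according as $a<1/2$, $a=1/2$ or $a>1/2$. The criterion for $q=2$ is strictly stronger than the integral condition with $q=2$, as a tail $P(H>u)\asymp u^{-1/2}(\log u)^{-1}$ shows.

(iii) Theorem 1 applies even if the Hausdorff distance does not tend to zero. Let the summands have continuous distributions, and let $T\in[1,2]$ be an injective Borel function of the whole sequence. Then $\rho(\sigma(T),\mathcal F_n)=1/2$ for all $n$, and yet $\sum D_k^2\le C$.

(iv) The variables $T$ constructed for the lower bounds use future observations and additional randomization. We do not claim that the bounds are sharp within the class of stopping times.

## 3. Proofs

Let $W$ be a standard Brownian motion and $Y(v)=e^{-v/2}W(e^v)$, $v\in\mathbf R$, the stationary Ornstein–Uhlenbeck process. Its transition operators are

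$$P_tg(y)=Eg\big(e^{-t/2}y+(1-e^{-t})^{1/2}G\big).$$

By Lemma 1, we may assume that $Y$ is defined on our probability space and that the following holds. There are $b\ge1$, $0<\kappa\le1/2$ and an increasing function $\psi:\mathbf R\to\mathbf R$ with

$$b^{-1}|u-u'|\le|\psi(u)-\psi(u')|\le b|u-u'|,$$

such that the process $V(u)=Y(\psi(u))$ satisfies

$$P\Big(\sup_{x\ge n}|Z_{[x]}-V(\log_2x)|>Cn^{-\kappa}\Big)\le Cn^{-\kappa}\qquad(n\ge1).\tag{3.1}$$

**This is the only property of $Z_n$ used in this section.**

Write $\tau=\log_2T$, let $\nu$ be the law of $\tau$, and put $s=\log_2n$. For bounded Lipschitz $g$, (3.1) gives, under any coupling,

$$|Eg(Z_{[nT]})-Eg(V(s+\tau))|\le C_g\,n^{-\kappa}.\tag{3.2}$$

### Proof of Theorem 1

Fix $j$ with $p_j>0$, and put $Q=P(\,\cdot\mid J=j)$. Let $\tau_i=2^{-i}[2^i\tau]$ for $i\ge0$. Under $Q$, the variable $\tau_i$ takes at most $2^i$ values. Sums over $y$ below run over those values that have positive probability.

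Lemma 3 defines the fields $\mathcal G_l=\sigma(V(u):l-1\le u\le l+3)$ and the relative entropy $I_l(B)$ on $\mathcal G_l$ of $P(\,\cdot\mid B)$ with respect to $P$. Set

$$e_{k,i}=\sum_yQ(\tau_i=y)\,I_{k+j}(\{\tau_i=y\}).$$

By that lemma,

$$\sum_ke_{k,i}\le C\sum_yQ(\tau_i=y)\log\frac1{P(\tau_i=y)}\le C\Big(\log\frac1{p_j}+i\Big).\tag{3.3}$$

Suppose that the variables $g_y$ are $\mathcal G_{k+j}$-measurable, with $|g_y|\le1$ and $Eg_y^2\le\beta$. We use the entropy inequality $E(\xi\mid B)\le I_l(B)+\log Ee^{\xi}$, valid for bounded $\mathcal G_l$-measurable $\xi$. Take $\xi=\pm tg_y$ with $0<t\le1$, and use $e^z\le1+z+z^2$ for $|z|\le1$. Averaging over $y$ gives

$$\Big|E_Qg_{\tau_i}-\sum_yQ(\tau_i=y)Eg_y\Big|\le\frac{e_{k,i}}t+t\beta .\tag{3.4}$$

Now fix $n$ in the $k$-th block, $x\in\mathbf R$, and a random index $N$. We may assume $\epsilon\le1/4$, since (2.3) is otherwise trivial. Put

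$$\Theta=\log_2N,\qquad \mathcal B=\{|N/(nT)-1|>\epsilon\}.$$

Outside $\mathcal B$ we have $|\Theta-s-\tau|\le2\epsilon$. We claim that

$$|Q(V(\Theta)\le x)-\Phi(x)|\le C\sum_{i\ge0}2^{-i/4}e_{k,i}^{1/2}+C\epsilon^{1/2}+Q(\mathcal B).\tag{3.5}$$

Let $A_{i,y}$ be the event that $V$ takes the value $x$ somewhere in

$$[\,s+y-2^{-i},\ s+y+2^{1-i}\,].$$

For every value $y$ of $\tau_i$, this event belongs to $\mathcal G_{k+j}$. By Lemma 4,

$$P(A_{i,y})\le\beta_i:=C_02^{-i/2}$$

for a constant $C_0\ge1$. Put $\xi_i=\mathbf 1\{V(s+\tau_i)\le x\}$ and $\xi_{-1}=\Phi(x)$.

Since $\tau_{i-1}$ is a function of $\tau_i$, the difference $\xi_i-\xi_{i-1}$ has the form $g_{\tau_i}$, with $Eg_y=0$ and $|g_y|\le1$. For $i\ge1$, continuity of $V$ shows that $g_y$ vanishes outside $A_{i,y}$. Hence $Eg_y^2\le\beta_i$ for all $i\ge0$.

Suppose that $e_{k,i}\le\beta_i$. Apply (3.4) to these $g_y$, optimizing over $t$, and then to $\mathbf 1_{A_{i,y}}$ with $t=1$. We obtain

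$$|E_Q(\xi_i-\xi_{i-1})|\le2(\beta_ie_{k,i})^{1/2},\qquad Q(A_{i,\tau_i})\le3\beta_i .\tag{3.6}$$

If $e_{k,0}>\beta_0$, then (3.5) is trivial. Otherwise, let $i_0$ be the largest integer such that $2^{-i_0}\ge2\epsilon$ and $e_{k,i}\le\beta_i$ for all $i\le i_0$. Outside $\mathcal B\cup A_{i_0,\tau_{i_0}}$ we have $\mathbf 1\{V(\Theta)\le x\}=\xi_{i_0}$. By (3.6), the left side of (3.5) is therefore at most

$$2\sum_{i\le i_0}(\beta_ie_{k,i})^{1/2}+3\beta_{i_0}+Q(\mathcal B).$$

By the maximality of $i_0$, either $2^{-i_0-1}<2\epsilon$ or $e_{k,i_0+1}>\beta_{i_0+1}$. In the first case $\beta_{i_0}\le C\epsilon^{1/2}$. In the second case $\beta_{i_0}\le(2\beta_{i_0+1}e_{k,i_0+1})^{1/2}$. This proves (3.5).

Let $v_{jk}$ be the minimum of $1$ and the first term on the right of (3.5). It does not depend on $x$, $N$, $\epsilon$, or the choice of $n$ in the block. The left side of (3.5) is at most $1$, so (3.5) remains true with $v_{jk}$ in place of that term. By (3.3) and Minkowski's inequality,

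$$0\le v_{jk}\le1,\qquad\Big(\sum_kv_{jk}^2\Big)^{1/2}\le C\Big(1+\log\frac1{p_j}\Big)^{1/2}.\tag{3.7}$$

Averaging over $j$, we get

$$\operatorname{dist}(V(\Theta))\le\sum_jp_jv_{jk}+C\epsilon^{1/2}+P(\mathcal B).$$

Outside $\mathcal B$ we have $N\ge n/2$. Thus (3.1) and Lemma 2(i) give (2.3) with

$$d_k=\sum_jp_jv_{jk}+C2^{-\kappa k}.$$

Taking $N=[nT]$ and $\epsilon=1/n$, and enlarging the last constant, we also get $D_k\le d_k$.

It remains to prove (2.2). Call $j$ *light* if $p_j<r(j)^{-2}$. The function $p(1+\log(1/p))^{1/2}$ increases on $(0,1]$. So by (3.7), the light indices contribute to $(d_k)$ a sequence of $\ell^2$ norm at most

$$C\sum_{r\ge1}r^{-2}(1+2\log r)^{1/2}\le C .$$

The term $C2^{-\kappa k}$ also has bounded $\ell^2$ norm. For the other indices, $1+\log(1/p_j)\le2(1+\log r(j))$. Minkowski's inequality now gives the first part of (2.2). If $|\mathcal K|=m$, then (3.7) and the Cauchy–Schwarz inequality give

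$$\frac1m\sum_{k\in\mathcal K}d_k\le\sum_jp_j\min\Big\{1,\ C\Big(\frac{1+\log r(j)}m\Big)^{1/2}\Big\}+Cm^{-1/2}\le C\phi(m).$$

This gives the second part. ∎

### Proof of Corollary 1

The sum of $1/n$ over a block lies between $1/2$ and $1$. Hence the series converges by (2.2) and (2.3). By Kronecker's lemma,

$$\frac1{\log m}\sum_{n\le m}\frac{\Delta(T_n)^2\log n}{n}\to0 .$$

A non-negative sequence whose logarithmic means tend to zero itself tends to zero along a set of logarithmic density one. ∎

### Proof of Theorem 2

We construct a coupling whose effects on two test functions, one odd and one even, oscillate a quarter of a period apart. The two effects then never vanish together.

Since $\nu$ is non-degenerate, there are $R>0$ and a real Borel function $\chi$, vanishing outside $[0,R]$, such that $|\chi|\le1$, $\int\chi\,d\nu=0$, and the signed measure $\chi\,d\nu$ is not zero. Choose a real $\omega$ with

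$$z=\int e^{\mathrm i\omega u}\chi(u)\,\nu(du)\ne0 .$$

Fix a smooth, compactly supported, complex function $g$ with

$$Eg'(G)=1,\qquad Eg''(G)=\mathrm i .$$

One may take its real part odd and its imaginary part even. In this proof, constants may depend on these choices, but not on the number $v_0$ introduced below.

Choose $\tilde a_k>0$ with $\sum\tilde a_k^2<\infty$ and $a_k=o(\tilde a_k)$. Choose $\alpha>0$ such that

$$\alpha\le\min\{\kappa/2,\ 1/(4b)\},\qquad e^{\alpha R}-1\le|z|/4 ,$$

and set

$$a(u)=\sum_{k\ge0}\tilde a_ke^{-\alpha|u-k|}.$$

Then $a\in L^2(\mathbf R)$ and $a(u')\le e^{\alpha|u-u'|}a(u)$. Moreover, for $n$ in the $k$-th block,

$$a(s)\ge e^{-\alpha}\tilde a_k,\qquad\text{and}\qquad n^{-\kappa}=o(a(s))\ \text{ as }n\to\infty.\tag{3.8}$$

Put

$$A(v)=a(\psi^{-1}(v)),\qquad \xi_1(v)+\mathrm i\,\xi_2(v)=A(v)\,e^{\mathrm i\omega\psi^{-1}(v)} .$$

The real functions $\xi_1,\xi_2$ are locally Lipschitz. They and their derivatives are bounded in absolute value by $CA$ almost everywhere. Also $A\in L^2(\mathbf R)$, and

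$$A(w)\le e^{|v-w|/4}A(v).\tag{3.9}$$

Write $dY=-\frac12Y\,dv+dB$, where $B$ is a Brownian motion. For a number $v_0$ to be chosen, define

$$\Gamma(w)=\xi_1'(w)+\tfrac12\xi_1(w)+\big(\xi_2'(w)+\xi_2(w)\big)Y(w),\qquad\mathcal M(v)=\int_{v_0}^v\Gamma\,dB .$$

The continuous martingale $\mathcal M$ is bounded in $L^2$, and

$$\eta^2:=E\mathcal M(\infty)^2\le C\int_{v_0}^\infty A(v)^2\,dv .$$

Let $\theta\le\infty$ be the first time at which $|\mathcal M|=1$, and put $F=\mathcal M(\theta)$. Then

$$|F|\le1,\qquad EF=0,\qquad P(\theta<\infty)\le\eta^2 .$$

By Itô's formula, for $v\ge v_0$,

$$g(Y(v))=P_{v-v_0}g(Y(v_0))+\int_{v_0}^ve^{-(v-w)/2}P_{v-w}g'(Y(w))\,dB(w).$$

Consequently,

$$E[Fg(Y(v))]=\int_{v_0}^ve^{-(v-w)/2}\,E\big[\mathbf 1\{\theta>w\}\,\Gamma(w)\,P_{v-w}g'(Y(w))\big]\,dw .$$

By the Cauchy–Schwarz inequality and (3.9), removing the indicator changes this integral by at most $C\eta A(v)$. Further,

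$$EP_tg'(G)=1,\qquad E[G\,P_tg'(G)]=e^{-t/2}Eg''(G)=\mathrm i\,e^{-t/2}.$$

So the integral without the indicator equals

$$\int_{v_0}^ve^{-(v-w)/2}\big(\xi_1'+\tfrac12\xi_1\big)\,dw+\mathrm i\int_{v_0}^ve^{-(v-w)}\big(\xi_2'+\xi_2\big)\,dw .$$

This is $\xi_1(v)+\mathrm i\xi_2(v)$ plus boundary terms at $v_0$. By (3.9), those terms are $o(A(v))$ as $v\to\infty$. We conclude that

$$\big|E[Fg(V(u))]-a(u)e^{\mathrm i\omega u}\big|\le(C\eta+o(1))\,a(u)\qquad(u\to\infty).\tag{3.10}$$

Given $Y$ and the observations, let $\tau$ have the conditional law

$$(1+F\chi(u))\,\nu(du).$$

This is a probability measure. Since $EF=0$, the variable $T=2^\tau$ has law $\mu$. Also,

$$Eg(V(s+\tau))-Eg(G)=\int\chi(u)\,E[Fg(V(s+u))]\,\nu(du).$$

By (3.10) and the choice of $\alpha$, the right side differs from $a(s)e^{\mathrm i\omega s}z$ by at most

$$\big(|z|/4+C\eta+o(1)\big)a(s).$$

Choose $v_0$ so large that $C\eta\le|z|/8$. Then, for all large $s$,

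$$|Eg(V(s+\tau))-Eg(G)|\ge|z|\,a(s)/2 .$$

By (3.2), (3.8) and Lemma 2(ii), we have $\Delta_n\ge c\,\tilde a_k$ throughout the $k$-th block for all large $k$. Since $a_k=o(\tilde a_k)$, the theorem follows. ∎

### Proof of Corollary 2

Necessity follows from Theorem 1. For sufficiency, apply Theorem 2 with $a_k=\delta_{2^k}$. This sequence is square summable by Cauchy's condensation test. ∎

### Proof of Theorem 3

We first construct couplings that make use of the spread of $\mu$.

Let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the ordered masses $p_j$, followed by zeros if necessary. Let $M$ be independent of $Y$ and the observations, with

$$P(M=l)=l\,(p_{(l)}-p_{(l+1)}),\qquad l\ge1 .$$

Put $\mathcal S_l=\{j:r(j)\le l\}$. If $J$ is uniform on $\mathcal S_M$ given $M$, then $P(J=j)=p_j$ by telescoping, and $r(J)\le M$. In particular,

$$P(\log M\ge u)\ge P(H\ge u+1)\qquad\text{for all }u.\tag{3.11}$$

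Let $m(\cdot)$ be a function from the positive to the non-negative integers that vanishes from some point on. Let $m_0$ be its maximum, and let $\eta>0$. We claim that there are a coupling and distinct integers $k_1,\dots,k_{m_0}$ such that, for every $n$ in the $k_i$-th block,

$$\Delta_n\ge E\left[\left(c_1\min\Big\{1,\Big(\frac{\log M}{m(M)}\Big)^{1/2}\Big\}-\frac{C_1}{m(M)^{1/2}}\right);\ m(M)\ge i\right]-\eta .\tag{3.12}$$

The constants $c_1,C_1$ depend only on $b$.

**Proof of (3.12).** For an integer $l$, let $\zeta_l$ be the increment of $W$ over $[e^{\psi(l-1)},e^{\psi(l)}]$, normalized to have variance one. The $\zeta_l$ are independent standard normal variables. The covariance $\varrho_l(u)=E[V(u)\zeta_l]$ lies in $[0,1]$ and vanishes for $u\le l-1$. For $u\ge l$ it equals

$$\big(1-e^{-(\psi(l)-\psi(l-1))}\big)^{1/2}\,e^{-(\psi(u)-\psi(l))/2}.$$

Hence

$$\sum_l\varrho_l(u)\le C,\qquad\varrho_l(u)\ge c_0>0\quad\text{for }l\le u\le l+2 .\tag{3.13}$$

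Choose an integer $R$ such that $\mathcal S_l\subset[0,R]$ whenever $m(l)>0$. For a large integer $k_*$, put

$$k_i=k_*+(m_0-i)(R+3).$$

Condition on $M$, and write $m=m(M)$. If $m=0$, choose $J$ uniformly from $\mathcal S_M$, independently of $Y$. If $m\ge1$, define

$$G_j=m^{-1/2}\sum_{i=1}^m\zeta_{k_i+j}\qquad(j\in\mathcal S_M).$$

The indices $k_i+j$ are distinct, so the $G_j$ are independent standard normal variables. Let $J$ be the index of the largest $G_j$. In either case $J$ is uniform on $\mathcal S_M$. Finally, use independent randomization to draw $\tau$ from $\nu$ conditioned on $[J,J+1)$. Then $T=2^\tau$ has law $\mu$.

Let $g_0=\Phi-1/2$, and fix $s\in[k_i,k_i+1)$. We estimate $E[g_0(V(s+\tau))\mid M]$.

If $m=0$, this expectation is zero. If $1\le m<i$, then $s+\tau\le k_i+R+2\le k_m-1$, while $\tau$ is independent of the path of $V$ up to time $k_m-1$. The expectation is again zero.

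Let $m\ge i$. Given $(G_j)$ and $\tau$, the variable $V(s+\tau)$ is normal, with variance $\sigma^2\le1$ and mean

$$\Xi=m^{-1/2}\sum_{j\in\mathcal S_M}w_jG_j,\qquad w_j=\sum_{i'=1}^m\varrho_{k_{i'}+j}(s+\tau).$$

By (3.13), we have $w_j\ge0$, $\sum w_j\le C$ and $w_J\ge c_0$. The conditional mean of $g_0(V(s+\tau))$ is $g_0(\Xi/\sqrt{1+\sigma^2})$. As $g_0$ is increasing and 1-Lipschitz, this is at least

$$g_0\big(c_0G_J^+/\sqrt{2m}\big)-m^{-1/2}\sum_jw_jG_j^- .\tag{3.14}$$

The maximum of $M$ independent standard normal variables exceeds $c(\log M)^{1/2}$ with probability at least $c$. So the first term of (3.14) has mean at least $c_1\min\{1,(\log M/m)^{1/2}\}$.

For the second term, symmetry gives

$$E(G_j^-\mid J=j')\le\frac M{M-1}\,EG^-\le1\quad(j'\ne j),\qquad E(G_j^-\mid J=j)\le EG^-\le1 .$$

The weights $w_j$ are functions of $\tau$, which is conditionally independent of $(G_j)$ given $J$. Hence the mean of $\sum w_jG_j^-$ is at most $C_1$.

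Now average over $M$. Apply (3.2) and Lemma 2(ii), noting that $Eg_0(G)=0$ and $\int|g_0'|=1$. For $k_*$ large enough, this gives (3.12).

**Proof of (a).** The upper bound is contained in Theorem 1. For the lower bound, fix $m$. In (3.12), take $m(l)=m$ for $l\le M_0$ and $m(l)=0$ otherwise. Choose $M_0$ large and $\eta$ small, and use (3.11). We obtain a coupling for which

$$\Delta_n\ge c_1\phi(m)-Cm^{-1/2}\quad\text{throughout }m\text{ distinct blocks.}\tag{3.15}$$

It is therefore enough to show that $\sup D_m^*\ge c\,m^{-1/2}$ for all $m$, with $c$ depending on $\mu$. Indeed, a suitable convex combination of the two bounds then gives the assertion.

Suppose that this fails. Since $\sup D_m^*$ is non-increasing in $m$, there are $m_1<m_2<\cdots$ with

$$\sup D_{m_i}^*<2^{-i}m_i^{-1/2}.$$

Choose successive disjoint sets $\mathcal K_i$ of $m_i$ integers. Put $a_k=2^{-i}m_i^{-1/2}$ on $\mathcal K_i$, and $a_k=0$ elsewhere. Then $\sum a_k^2<\infty$. Theorem 2 gives a coupling with $D_{m_i}^*\ge2^{-i}m_i^{-1/2}$ for all large $i$, a contradiction.

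**Proof of (b).** If $q<2$, apply Theorem 2 with $a_k=(k+1)^{-1/q}$. The series diverges for the resulting coupling.

If $q=2$, sufficiency follows from Theorem 1. Conversely, let $EH^{1/2}=\infty$. Then

$$m^{1/2}\phi(m)=E\min\{m^{1/2},H^{1/2}\}\to\infty .$$

By (3.15), the sum $\sum\Delta_n^2/n$ is unbounded over the couplings. By Lemma 5, it is infinite for one of them.

Let $q>2$. For real $m>0$ we have

$$\phi(m)=\frac12\int_0^1P(H>my)\,y^{-1/2}\,dy .$$

Minkowski's integral inequality gives

$$\|\phi\|_{L^q(0,\infty)}\le\frac12\int_0^1y^{-1/2-1/q}\,dy\ \Big(\int_0^\infty P(H>u)^q\,du\Big)^{1/q}.$$

The first integral is finite because $q>2$. By Theorem 1,

$$\sum_n\frac{\Delta_n^q}n\le\sum_m(D_m^*)^q\le C\int_0^\infty\phi(m)^q\,dm ,$$

which proves sufficiency.

For necessity, choose an integer $m_1$ with $C_1m_1^{-1/2}\le c_1/2$. In (3.12), take $m(l)=[\log l]$ for $e^{m_1}\le l\le M_0$, and $m(l)=0$ otherwise. For $m_1\le i\le m_0$ we get, throughout the $k_i$-th block,

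$$\Delta_n\ge\tfrac12c_1\,P(\log M\ge i,\ M\le M_0)-\eta .$$

Let $\eta\to0$ and then $M_0\to\infty$. By (3.11),

$$\sup\sum_n\frac{\Delta_n^q}n\ge c\sum_{i\ge m_1}P(H\ge i+1)^q ,$$

where the supremum is over all couplings and $c$ may depend on $q$. If the integral in (b) diverges, the right side is infinite. Lemma 5 completes the proof. ∎

## 4. The Order of Approximation for the Distribution of $f_{T_n}(t)$

Let $X_1,X_2,\dots$ be independent with common density $f$. The Wolverton–Wagner estimator is

$$f_n(t)=\frac1n\sum_{j=1}^nh_j^{-1}K\Big(\frac{t-X_j}{h_j}\Big).$$

We fix $t$ and impose the following conditions on the kernel, the bandwidths and the density.

**K:** $K$ is bounded and measurable, $\int(1+u^2)|K(u)|\,du<\infty$, $\int K=1$ and $\int uK(u)\,du=0$.

**B:** $h_j=j^{-\lambda}$, where $1/5<\lambda<1$.

**F:** $f$ is bounded and has a bounded second derivative, and $f(t)>0$.

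Let $U_j$ be the $j$-th term of the sum, centered at its mean, and let $s_n^2$ be as before. Define

$$Z_n'=\frac{n\,(f_n(t)-f(t))}{s_n},\qquad\widehat Z_n=\Big(\frac{(1+\lambda)\,nh_n}{f_n(t)\int K^2}\Big)^{1/2}\big(f_n(t)-f(t)\big),$$

with $Z_n'=0$ if $s_n=0$, and $\widehat Z_n=0$ if $f_n(t)\le0$.

**Theorem 4.** *Under K, B and F, the conclusions of Theorems 1–3 and Corollaries 1–2 hold with $Z_n$ replaced by $Z_n'$, and also with $Z_n$ replaced by $\widehat Z_n$. The hypotheses on $T$ and $T_n$ are unchanged, and couplings are now joint distributions of $T$ and the sample $(X_j)$. The constants may depend on $f$, $K$, $\lambda$ and $t$.*

**Proof.** It suffices to verify (3.1) for both statistics. A change of variables and Taylor's formula give

$$E\,h_j^{-1}K\big((t-X_j)/h_j\big)=f(t)+O(h_j^2),$$

$$\sigma_j^2=j^\lambda f(t)\int K^2+O(1),\qquad E|U_j|^3=O(j^{2\lambda}).$$

Hence

$$s_n^2=\frac{f(t)\int K^2}{1+\lambda}\,n^{1+\lambda}\big(1+O(n^{-\lambda})\big).\tag{4.1}$$

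It follows that $n\sigma_n^2/s_n^2\to1+\lambda$ and $L_n=O(n^{-(1-\lambda)/2})$. Thus A1 and A2 hold, and Lemma 1 gives (3.1) for $Z_n=S_n/s_n$.

The difference $Z_n'-Z_n$ is non-random, and

$$|Z_n'-Z_n|\le Cn^{-(1+\lambda)/2}\sum_{j\le n}j^{-2\lambda}.$$

Since $\lambda>1/5$, this is bounded by a constant times a negative power of $n$. So (3.1) holds for $Z_n'$, after decreasing $\kappa$.

Fix $0<\theta<\min\{\kappa,\ \lambda,\ (1-\lambda)/4\}$. By stationarity, the mean of the supremum of $|V|$ over an interval of unit length is bounded uniformly in the interval. Apply Markov's inequality on each block and use (3.1). Outside an event of probability $O(n^{-\theta})$, we then have $|Z_m'|\le Cm^\theta$ for all $m\ge n$. In that case (4.1) gives

$$f_m(t)/f(t)=1+O\big(m^{\theta-(1-\lambda)/2}\big).$$

For large $n$ and all $m\ge n$, it follows that

$$|\widehat Z_m-Z_m'|\le Cm^\theta\big(m^{\theta-(1-\lambda)/2}+m^{-\lambda}\big).$$

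Both resulting exponents are negative. So (3.1) holds for $\widehat Z_n$, after decreasing $\kappa$ once more. ∎

**Comments.** (i) The approximation theorems for $f_{T_n}(t)$ in [8] assume polynomial decay of $\rho(\sigma(T),\mathcal F_n)$ and give a bound for each $n$. Theorem 4 makes no assumption on the dependence. By Remark (i) of Section 2, no rate valid for all $n$ is then possible.

(ii) For bounded non-degenerate $T\ge1$, the integral test of Corollary 2 is the same for all admissible kernels and bandwidths. In particular, no choice of $\lambda$ improves it.

## 5. Auxiliary Results

The first lemma is a routine consequence of the Skorokhod embedding.

**Lemma 1.** *Under A1 and A2, the probability space can be extended so that (3.1) holds.*

**Proof.** We may assume $\gamma\le1$. By A1, for all large $n$,

$$\log s_n^2-\log s_{n-1}^2\asymp n^{-1}\asymp\log_2n-\log_2(n-1).$$

Put $\psi(\log_2n)=\log s_n^2$ for large $n$. Interpolate linearly, and extend to the left with slope one. Then $\psi$ is increasing and bi-Lipschitz. In particular, $s_{2n}\le Cs_n$ for large $n$.

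By the Skorokhod embedding [11, Theorem A.1], there are a Brownian motion $W$ and times $0=\theta_0\le\theta_1\le\cdots$ with three properties:

- the sequence $(W(\theta_n))$ has the law of $(S_n)$;
- $\theta_n-s_n^2$ is a martingale;
- $E(\theta_j-\theta_{j-1})^{3/2}\le CE|U_j|^3$.

We adjoin $W$ and $(\theta_n)$ to the original space through their regular conditional distribution given the sums. Thus we may assume $S_n=W(\theta_n)$.

Burkholder's inequality gives

$$E\max_{i\le2n}|\theta_i-s_i^2|^{3/2}\le C\sum_{j\le2n}E|U_j|^3\le Cn^{-\gamma}s_n^3 .$$

So, outside an event of probability $Cn^{-\gamma/4}$, we have $|\theta_i/s_i^2-1|\le n^{-\gamma/2}$ for $n\le i\le2n$. In that case, for large $n$ and $n\le x\le2n$,

$$Z_{[x]}=Y(\log\theta_{[x]})\big(1+O(n^{-\gamma/2})\big),\qquad|\log\theta_{[x]}-\psi(\log_2x)|\le Cn^{-\gamma/2}.$$

All these arguments of $Y$ lie in a deterministic interval of length $b+2$. Let $\mathcal H$ be the supremum norm of $Y$ on that interval plus its Hölder seminorm of order $1/3$. By stationarity, $E\mathcal H\le C$. Moreover,

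$$\sup_{n\le x\le2n}|Z_{[x]}-V(\log_2x)|\le Cn^{-\gamma/6}\,\mathcal H .$$

By Markov's inequality, $\mathcal H\le n^{\gamma/12}$ outside an event of probability $Cn^{-\gamma/12}$. Summing over $n,2n,4n,\dots$ proves (3.1) with $\kappa=\gamma/12$. Small $n$ are covered by enlarging $C$. ∎

**Lemma 2.** *Let $\xi,\xi'$ be random variables.*

*(i) For $\eta>0$, we have $\operatorname{dist}(\xi')\le\operatorname{dist}(\xi)+\eta+P(|\xi-\xi'|>\eta)$.*

*(ii) If $g$ is continuously differentiable with $g'$ integrable, then $|Eg(\xi)-Eg(G)|\le\operatorname{dist}(\xi)\int|g'|$.*

**Proof.** Part (i) follows by comparing $\{\xi'\le x\}$ with $\{\xi\le x\pm\eta\}$. Part (ii) follows by integration by parts. ∎

The next lemma says that one event cannot carry much information about many scales.

**Lemma 3.** *For integers $l$, let $\mathcal G_l=\sigma(V(u):l-1\le u\le l+3)$. For any event $B$ with $P(B)>0$, put*

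$$\Lambda_l=P(B\mid\mathcal G_l)/P(B),\qquad I_l(B)=E[\Lambda_l\log\Lambda_l].$$

*Then, with $C$ depending only on $b$,*

$$\sum_lI_l(B)\le C\log\frac1{P(B)} .$$

**Proof.** Put $t=\log3$. Nelson's theorem [18] gives $\|P_tg\|_4\le\|g\|_2$, with norms taken under the standard normal law.

Let $F$ be a bounded non-negative function of the path of $Y$ on $[v,v']$. By the Markov property, reversibility and Hölder's inequality,

$$\big|E[g(Y(v-t))\,F\,h(Y(v'+t))]\big|=\big|E[P_tg(Y(v))\,F\,P_th(Y(v'))]\big|\le\|g\|_2\,\|F\|_2\,\|h\|_2 .$$

Thus the operator

$$h\mapsto E[F\,h(Y(v'+t))\mid Y(v-t)=\cdot\,]$$

has norm at most $\|F\|_2$ on $L^2$.

Suppose that $F_1,\dots,F_m$ are such functions, belonging to intervals at mutual distances at least $2t$. By the Markov property, $E\prod F_i$ is the mean of the function obtained by applying to the constant $1$ these operators, alternating with contractions $P_u$. Hence

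$$E\prod_iF_i\le\prod_i\|F_i\|_2 .\tag{5.1}$$

This is the checkerboard estimate of [9].

Split the integers into residue classes modulo $4+\lceil2bt\rceil$. Within one class, the intervals $\psi([l-1,l+3])$ are at distances at least $2t$. For a finite subset $\mathcal K$ of one class, Jensen's inequality and (5.1) give

$$\frac12\sum_{l\in\mathcal K}I_l(B)=E\Big[\log\prod_{l\in\mathcal K}\Lambda_l^{1/2}\,\Big|\,B\Big]\le\log\frac{E\prod_{l\in\mathcal K}\Lambda_l^{1/2}}{P(B)}\le\log\frac1{P(B)},$$

because $\|\Lambda_l^{1/2}\|_2=1$. Each $I_l(B)$ is non-negative, so the lemma follows by summing over the classes. ∎

**Lemma 4.** *For every $x$ and every compact interval of length $\ell$, the probability that $V$ takes the value $x$ on that interval is at most $C\ell^{1/2}$.*

**Proof.** Since $\psi$ is Lipschitz and $Y$ is stationary, it suffices to consider $Y$ on $[0,\ell]$ with $\ell\le1$. Put

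$$\Omega_\ell=\max_{0\le v\le\ell}|W(e^v)-W(1)| .$$

This variable is independent of $Y(0)=W(1)$, and $E\Omega_\ell\le C\ell^{1/2}$. If $Y(v)=x$ for some $v\in[0,\ell]$, then $Y(0)$ lies within $\Omega_\ell$ of the segment joining $x$ and $xe^{\ell/2}$. The probability of this is at most

$$|\Phi(xe^{\ell/2})-\Phi(x)|+E\Omega_\ell\le C\ell^{1/2},$$

uniformly in $x$. ∎

**Lemma 5.** *Let $q\ge1$ and fix $\mu$. If $\sum\Delta_n^q/n$ is finite for every coupling, then it is bounded over all couplings.*

**Proof.** The couplings form a convex set that is complete in the total variation metric. The distribution function of $Z_{[nT]}$ is an affine function of the coupling $\pi$, and is continuous in $\pi$ for the supremum norm. Therefore

$$\mathcal N(\pi)=\Big(\sum_n\Delta_n^q/n\Big)^{1/q}$$

is lower semicontinuous. If it is finite everywhere, Baire's theorem shows that it is bounded by some constant $C'$ on a ball with center $\pi_0$. For a fixed small $t>0$, this ball contains $(1-t)\pi_0+t\pi$ for every coupling $\pi$. By affinity and the triangle inequality,

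$$t\,\mathcal N(\pi)\le\mathcal N\big((1-t)\pi_0+t\pi\big)+(1-t)\,\mathcal N(\pi_0)\le2C' .$$

Hence $\mathcal N$ is bounded. ∎

## References

[1] A.R. Asadi, E. Abbe and S. Verdú, Chaining mutual information and tightening generalization bounds, *Advances in Neural Information Processing Systems*, **31** (2018).

[2] A.K. Basu and D.K. Sahoo, Berry–Esseen type theorems for sequential density estimation, *Sequential Analysis*, **8** (1989), 119–134.

[3] J.R. Blum, D.L. Hanson and J.I. Rosenblatt, On the central limit theorem for the sum of a random number of independent random variables, *Z. Wahrsch. Verw. Gebiete*, **1** (1963), 389–393.

[4] E.A. Carlen and D. Cordero-Erausquin, Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities, *Geom. Funct. Anal.*, **19** (2009), 373–405.

[5] R.J. Carroll, On sequential density estimation, *Z. Wahrsch. Verw. Gebiete*, **36** (1976), 137–151.

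[6] K. de Leeuw, J.-P. Kahane and Y. Katznelson, Sur les coefficients de Fourier des fonctions continues, *C. R. Acad. Sci. Paris Sér. A*, **285** (1977), 1001–1003.

[7] C. Döbler, On rates of convergence and Berry–Esseen bounds for random sums of centered random variables with finite third moments, arXiv:1212.5401.

[8] S.B. Fotopoulos, On the rate of convergence for sequential density estimation, *Yokohama Math. J.*, **39** (1992), 89–105.

[9] F. Guerra, L. Rosen and B. Simon, The $P(\phi)_2$ Euclidean quantum field theory as classical statistical mechanics, *Ann. of Math.*, **101** (1975), 111–259.

[10] Y. Hafouta, On Eagleson's theorem in the non-stationary setup, arXiv:2004.09333.

[11] P. Hall and C.C. Heyde, *Martingale Limit Theory and Its Application*. New York, Academic Press, 1980.

[12] C.C. Heyde, On the influence of moments on the rate of convergence to the normal distribution, *Z. Wahrsch. Verw. Gebiete*, **8** (1967), 12–18.

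[13] E. Isogai, The convergence rate of fixed-width sequential confidence intervals for a probability density function, *Sequential Analysis*, **6** (1987), 55–69.

[14] D. Landers and L. Rogge, The exact approximation order in the central-limit-theorem for random summation, *Z. Wahrsch. Verw. Gebiete*, **36** (1976), 269–283.

[15] D. Landers and L. Rogge, A counterexample in the approximation theory of random summation, *Ann. Probab.*, **5** (1977), 1018–1023.

[16] D. Landers and L. Rogge, Sharp orders of convergence in the random central limit theorem, *J. Approx. Theory*, **53** (1988), 86–111.

[17] J. Mogyoródi, A central limit theorem for the sum of a random number of independent random variables, *Magyar Tud. Akad. Mat. Kutató Int. Közl.*, **7** (1962), 409–424.

[18] E. Nelson, The free Markoff field, *J. Funct. Anal.*, **12** (1973), 211–227.

[19] A. Rényi, On mixing sequences of sets, *Acta Math. Acad. Sci. Hungar.*, **9** (1958), 215–228.

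[20] A. Rényi, On the central limit theorem for the sum of a random number of independent random variables, *Acta Math. Acad. Sci. Hungar.*, **11** (1960), 97–102.

[21] D. Russo and J. Zou, How much does your data exploration overfit? Controlling bias via information usage, *IEEE Trans. Inform. Theory*, **66** (2020), 302–323.

[22] C.T. Wolverton and T.J. Wagner, Asymptotically optimal discriminant functions for pattern classification, *IEEE Trans. Inform. Theory*, **15** (1969), 258–265.
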